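# The Asymptotic Recovery Limit of Matrix-Free Greedy Selection with $d$ Correlation Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal matching pursuit (OMP) is guaranteed to select a correct index of a $K$-sparse signal only when the isometry constant is below $1/\sqrt{K+1}$. We show that this is the first member of a family of limits that bind every algorithm. Consider deterministic selection rules that receive noiseless measurements and access the sensing matrix $\Phi$ only through $d$ products with $\Phi'$ and $d-1$ products with $\Phi$. Put $\delta^\star=1/\cosh(d^{-1}\operatorname{arcsinh}\sqrt K)$ and fix $\varepsilon\in(0,1)$. An explicit rule is always correct if the isometry constant of order $c_\varepsilon K$ is at most $(1-\varepsilon)\delta^\star$, and OMP with this rule recovers the signal in $K$ iterations. Conversely, for large $K$ and every $d$ with $(1+\varepsilon)\delta^\star<1$, every rule fails on some matrix whose isometry constants of all orders are at most $(1+\varepsilon)\delta^\star$. We also show that the extra correlation steps are needed only once: if $\delta_{3K}\le1/8$, a pursuit with one correlation step per iteration finishes within $K$ iterations and never selects a wrong index.**

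***Index Terms*—Compressed sensing, orthogonal matching pursuit (OMP), restricted isometry property (RIP), Chebyshev iteration, oracle complexity.**

## I. Introduction

### A. Selection Rules

Compressed sensing asks for a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries, given the measurements
$$y=\Phi x,\qquad \Phi\in\mathbb R^{m\times n}.$$
OMP builds the support of $x$ one index at a time. It correlates the residual with all columns of $\Phi$, selects the largest correlation, and projects out the selected columns. Its guarantees are usually stated through the isometry constant $\delta_s$, the least $\delta$ such that
$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$$
for all $s$-sparse $v$.

Davenport and Wakin [1] proved recovery in $K$ iterations under $\delta_{K+1}<1/(3\sqrt K)$. Wang and Shim [2] reduced the whole analysis to the first selection and obtained $\delta_{K+1}<1/(\sqrt K+1)$; see also [3]. Mo [4] then found the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$.

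These results concern one particular way of selecting an index. They leave open whether a better rule of the same cost exists, and what can be gained at a higher cost. We measure cost by products with $\Phi$ and its transpose $\Phi'$, as is customary when $\Phi$ is available only as an operator.

*Definition:* A *$d$-step rule* is a deterministic procedure that receives $y$, makes at most $d$ products with $\Phi'$ and at most $d-1$ products with $\Phi$, and returns an index. The products may involve arbitrary vectors, chosen adaptively and in any order. All other computation is free, but the rule has no other access to $\Phi$. The rule is *correct* on $(\Phi,x)$ if the index lies in the support of $x$.

The selection made by OMP is a one-step rule. Let $C_d$ be the Chebyshev polynomial of the first kind, and define
$$\delta^\star(K,d)=\frac{1}{\cosh\left(\frac1d\operatorname{arcsinh}\sqrt K\right)},\qquad\text{so that}\qquad C_d(1/\delta^\star)=\sqrt{K+1}. \tag{1}$$
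Thus $\delta^\star(K,1)=1/\sqrt{K+1}$. For fixed $d$ and $K\to\infty$,
$$\delta^\star(K,d)\sim 2^{1-1/d}K^{-1/(2d)}.$$

*Theorem 1 (**Recovery below the limit**):* For every $\varepsilon\in(0,1)$ there is an integer $c_\varepsilon$ with the following property. For all $K,d\ge1$, there is an explicit $d$-step rule that is correct on every nonzero $K$-sparse $x$ whenever
$$\delta_{c_\varepsilon K}\le(1-\varepsilon)\,\delta^\star(K,d). \tag{2}$$
Under (2), OMP with this rule as its selection step recovers every $K$-sparse $x$ in at most $K$ iterations.

### B. The Sharpness of the Bound

For $d=1$, the limit (1) is exact for all rules.

*Example 1 (Every one-step rule fails at $\delta^\star(K,1)$):* Let $n=K+1$, $\delta=1/\sqrt n$ and $h=(1-\delta^2)\mathbf 1$. For any index $i$, the vector $x=\mathbf 1-e_i$ satisfies $\|h-x\|=\delta\|x\|$. Hence there is a reflection $H$ such that $G=I+\delta H$ maps $x$ to $h$. If $\Phi'\Phi=G$, then $\Phi'y=h$ and $\|y\|^2=(1-\delta^2)K$, whatever $i$ is. Lemma 7 below turns this into a failure of any given one-step rule, with $i$ taken to be the index that the rule returns.

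For $d\ge2$ no such symmetric example is available, because the rule can spend products on examining the index it is about to return. Our main result is that this does not help asymptotically.

*Theorem 2 (**Failure above the limit**):*

(a) Let $0<\rho<1$ and $\delta=2\rho/(1+\rho^2)$. Suppose that $K>3(d-1)$ and
$$2\rho^d\sqrt{K-3(d-1)}\ \ge\ (1+3\rho)\left(1+4\rho\sqrt{\frac{d-1}{1-\rho^2}}\right). \tag{3}$$
Then every $d$-step rule is wrong on some pair $(\Phi,x)$, where $\Phi\in\mathbb R^{(K+1+d)\times(K+1)}$, $\|\Phi'\Phi-I\|\le\delta$, and $x\ne0$ is $K$-sparse.

(b) For every $\varepsilon\in(0,1)$ there is a $K_\varepsilon$ such that, for all $K\ge K_\varepsilon$ and all $d$ with $(1+\varepsilon)\delta^\star(K,d)<1$, the conclusion of (a) holds with $\delta=(1+\varepsilon)\delta^\star(K,d)$.

The shape of the matrix is not essential. For any fixed $\Psi$ with $\delta_s(\Psi)\le\delta$, the same failure occurs for $\operatorname{diag}(\Phi,\Psi)$, with $x$ and $y$ padded by zeros. This gives underdetermined examples with $\delta_s\le\delta$.

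For fixed $\delta\in(0,1)$ and $K\to\infty$, part (a) shows that finding even one index takes at least
$$(1-o(1))\,\frac{\ln K}{2\operatorname{arccosh}(1/\delta)} \tag{4}$$
steps. Theorem 1 attains (4) within any factor greater than one, provided $\delta$ bounds the isometry constant whose order is a sufficiently large multiple of $K$.

### C. The Cost of the Later Selections

Theorem 1 spends $d$ steps on each of the $K$ selections. The algorithm in Table I shows that, for a small constant $\delta$, this repetition is unnecessary. It keeps its estimate between iterations and selects an index only when it can certify it.

In the table, $H_K$ keeps the $K$ entries of largest magnitude, and $P_S^\perp$ projects onto the orthogonal complement of the columns indexed by $S$. Each iteration uses one product with $\Phi'$ and one with $\Phi$. As in OMP, each selected column is also read once.

**TABLE I: Deferred Pursuit**

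| | |
|---|---|
| Input: | measurements $y$, sparsity $K$, bound $\delta$ |
| Initialize: | $S=\emptyset$, $z=0$, $r=y$ |
| While $P_S^\perp y\ne0$ | |
| (Refine) | $z=H_K(z+\Phi'r)$, then $r=P_S^\perp(y-\Phi z)$ |
| (Certify) | add to $S$ every $i$ with $\lvert z(i)\rvert>\lVert r\rVert/\sqrt{1-\delta}$ |
| (Project) | set $z$ to zero on $S$, and $r=P_S^\perp r$ |
| (Restart) | if $\lVert P_S^\perp y\rVert<\lVert r\rVert$, set $z=0$ and $r=P_S^\perp y$ |
| Output: | the least squares solution supported on $S$ |

*Theorem 3 (**The delay is paid once**):* Let $0<\delta\le1/8$ and $\delta_{3K}\le\delta$, and put
$$\omega=\left(\frac{1-\delta}{4\delta(1+\delta)}\right)^2.$$
For every $K$-sparse $x$, deferred pursuit selects no wrong index and returns $x$ after at most $K$ iterations. If it has not finished after $t$ iterations, it has selected at least $t-\ln K/\ln\omega$ indices.

By (4), a delay of order $\ln K$ is unavoidable for any algorithm of this cost per iteration that never selects a wrong index. The ratio of the coefficients of $\ln K$ in the two bounds tends to one as $\delta\to0$.

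### D. Dimension of the Sensing Matrices

A Gaussian matrix satisfies $\delta_s\le\delta$ with high probability once $m$ is a large enough multiple of $\delta^{-2}s\log(en/s)$ [5]. Since $1/\delta^\star\le3K^{1/(2d)}$, Theorem 1 with $\varepsilon=1/2$ needs
$$m=O\!\left(K^{1+1/d}\log(en/K)\right)$$
measurements, uniformly in $d$. The case $d=1$ is the quadratic count in [2]. Theorem 3 needs $m=O(K\log(en/K))$. These are sufficient conditions only, since Theorem 2 concerns worst-case matrices.

## II. Proof of Theorem 1

### A. Notations

The support of $x$ is $T$, and $v(i)$ is the $i$-th entry of a vector $v$. Norms are Euclidean or spectral. The restriction of $v$ to an index set $V$ is $v_V$, and $\Phi_V$ consists of the columns indexed by $V$. For $s>n$, we read $\delta_s$ as $\delta_n$. The Chebyshev polynomials of the second kind are $U_l$. On $[-1,1]$ we have $|C_l|\le1$ and $|U_l|\le l+1$.

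### B. Proof of Theorem 1

We begin with two elementary lemmas. The first is a standard fact; compare [1].

*Lemma 4 (Projection preserves the RIP):* Let $S$ and $V$ be disjoint, with $\delta_{|S|+|V|}\le\delta<1$. Then the eigenvalues of $\Phi_V'P_S^\perp\Phi_V$ lie in $[1-\delta,1+\delta]$.

*Proof:* The upper bound follows from $\|P_S^\perp\Phi_Vv\|\le\|\Phi_Vv\|$. For the lower bound, write $P_S^\perp\Phi_Vv=\Phi_Vv+\Phi_Sw$ and apply the RIP. ∎

*Lemma 5 (Correctness of the largest entry):* If $x$ is $K$-sparse and $\|z-x\|<\|x\|/\sqrt{K+1}$, then every entry of $z$ of largest magnitude has its index in $T$.

*Proof:* Suppose that the largest magnitude $c$ is attained outside $T$. Put $b^2=\sum_{i\in T}(|x(i)|-c)_+^2$. Then $\|z-x\|^2\ge b^2+c^2$. On the other hand,
$$\|x\|\le b+c\sqrt K\le\sqrt{K+1}\sqrt{b^2+c^2},$$
which contradicts the hypothesis. ∎

The rule is a Chebyshev iteration [6] that is truncated so that only sparse vectors occur. Put
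$$\delta=(1-\varepsilon)\delta^\star(K,d),\qquad a=1/\delta.$$
Choose positive integers $D$ and $B$, depending only on $\varepsilon$, such that
$$(1-\varepsilon)^D\le\tfrac14,\qquad D(D+1)\eta\le\tfrac\varepsilon4,\qquad\text{where }\eta=\sqrt{3/B}.$$
Set $c_\varepsilon=5B^D$ and $L_j=K(1+B^{D+1-j})$.

A *cycle of length* $\ell\le D$ starts from a vector $z_0$ with at most $K(1+B)$ nonzero entries, and from $\Omega_0=\operatorname{supp}(z_0)$. For $j=1,\dots,\ell$ it computes
$$u_1=z_0+\Phi'(y-\Phi z_0),$$
$$C_j(a)u_j=2aC_{j-1}(a)\big[z_{j-1}+\Phi'(y-\Phi z_{j-1})\big]-C_{j-2}(a)z_{j-2}\qquad(j\ge2).$$
The set $\Omega_j$ is $\Omega_{j-1}$ together with the indices of the $L_j$ largest entries of $|u_j|$ outside $\Omega_{j-1}$, or all remaining indices if there are fewer. The vector $z_j$ is $u_j$ restricted to $\Omega_j$. The cycle returns $z^+=H_{K(1+B)}(z_\ell)$.

The sizes $L_j$ decrease rapidly. This makes the entries discarded at one step negligible on all the indices admitted later.

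*Lemma 6 (Error after one cycle):* Under (2),
$$\|z^+-x\|\le\frac{1+\varepsilon}{C_\ell(a)}\|z_0-x\|.$$

*Proof:* Let $\Omega=T\cup\Omega_\ell$. For $0\le j\le\ell$,
$$|\Omega\setminus\Omega_j|\le K+\sum_{l=j+1}^DL_l\le3KB^{D-j}. \tag{5}$$
In particular $|\Omega|\le c_\varepsilon K$, so $F=a(I-\Phi_\Omega'\Phi_\Omega)$ has norm at most one.

The vectors $f_j=C_j(a)(x-z_j)$ are supported on $\Omega$. The Chebyshev recurrence gives, on $\Omega$,
$$f_1=Ff_0+g_1,\qquad f_j=2Ff_{j-1}-f_{j-2}+g_j, \tag{6}$$
where $g_j=C_j(a)(u_j)_{\Omega\setminus\Omega_j}$.

If $\Omega_j$ contains all indices, then $g_j=0$. Otherwise, at least $KB^{D+1-j}$ of the indices added at step $j$ lie outside $T$. On these indices, $C_j(a)u_j$ equals $-2Ff_{j-1}$, or $-Ff_0$ if $j=1$. Every entry of $g_j$ is no larger in magnitude than any of these entries. By (5),
$$\|g_j\|^2\le3KB^{D-j}\,\frac{4\|f_{j-1}\|^2}{KB^{D+1-j}}=4\eta^2\|f_{j-1}\|^2.$$
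The solution of (6) is
$$f_j=C_j(F)f_0+\sum_{l=1}^jU_{j-l}(F)g_l.$$
Hence $\max_j\|f_j\|\le\|f_0\|+D(D+1)\eta\max_j\|f_j\|$, and so $\|f_\ell\|\le\|f_0\|/(1-\varepsilon/4)$.

It remains to account for the final thresholding, by an estimate of the kind used in [7]. Let $V$ be the set of retained indices. If anything is discarded, then $|V\setminus T|\ge KB$, and therefore
$$\|(z_\ell)_{T\setminus V}\|\le B^{-1/2}\|(z_\ell)_{V\setminus T}\|\le B^{-1/2}\|z_\ell-x\|.$$
Since $z^+-x=(z_\ell-x)_{V\cup T}-(z_\ell)_{T\setminus V}$, we obtain $\|z^+-x\|\le(1+\varepsilon/8)\|z_\ell-x\|$. Finally, $(1+\varepsilon/8)/(1-\varepsilon/4)\le1+\varepsilon$. ∎

*Proof of Theorem 1:* Start from zero and run $q=\lceil d/D\rceil$ cycles, of lengths $\ell_1,\dots,\ell_q$ with sum $d$. Return the index of a largest entry of the result $z$ in magnitude. The first step needs no product with $\Phi$, so this is a $d$-step rule.

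The inequality $\cosh\alpha\cosh\beta\ge\frac12\cosh(\alpha+\beta)$ gives $\prod_iC_{\ell_i}(a)\ge2^{1-q}C_d(a)$. The roots of $C_d$ lie in $(-1,1)$ and are symmetric about zero, so $C_d(t)/t^d$ is nondecreasing for $t\ge1$. By (1), it follows that $C_d(a)\ge(1-\varepsilon)^{-d}\sqrt{K+1}$. Since $d\ge(q-1)D+1$, Lemma 6 yields
$$\sqrt{K+1}\,\frac{\|z-x\|}{\|x\|}\le(1-\varepsilon^2)\big[2(1+\varepsilon)(1-\varepsilon)^D\big]^{q-1}<1.$$
By Lemma 5, the rule is correct.

For the recovery statement we use an induction as in [2]. Suppose that a set $S\subsetneq T$ of $k$ indices has been selected. The residual $P_S^\perp y$ is the measurement of the $(K-k)$-sparse vector $x_{S^c}$ by the matrix $P_S^\perp\Phi_{S^c}$. By Lemma 4, and because $\delta^\star$ decreases in $K$, this matrix satisfies (2) with $K-k$ in place of $K$. A product with it, or with its transpose, needs one product with $\Phi$ or $\Phi'$ and the stored columns $\Phi_S$.

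The rule therefore returns an index in $T\setminus S$. After $|T|$ iterations we have $S=T$, the residual vanishes, and least squares returns $x$. ∎

## III. Proof of Theorem 2

We answer the products of the rule without fixing $\Phi$ in advance. At the end we choose a matrix and a signal that agree with all the answers and make the returned index wrong. Throughout this section, $n=K+1$.

### A. Reduction to the Gram Matrix

Fix $h\in\mathbb R^n$ and $Y>0$. Given queries $v_1,\dots,v_t$ and answers $g_1,\dots,g_t$ in $\mathbb R^n$, call a pair $(G,x)$ *consistent* if $G$ is symmetric and
$$\|G-I\|\le\delta,\qquad Gx=h,\qquad\langle h,x\rangle=Y,\qquad Gv_l=g_l\quad(l\le t).$$

*Lemma 7 (Realization by a sensing matrix):* Suppose that queries can be answered so that a consistent pair exists at all times. Then $y\in\mathbb R^{n+d}$ and the answers to a $d$-step rule can be chosen, using one query for each product with $\Phi$, so that the following holds. For every pair $(G,x)$ that is consistent at the end, some $\Phi$ with $\Phi'\Phi=G$ and $\Phi x=y$ produces exactly these answers.

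*Proof:* Choose any $y$ with $\|y\|^2=Y$. For a consistent pair, the Gram matrix of the list
$$G^{1/2}x,\ G^{1/2}v_1,\ \dots,\ G^{1/2}v_t \tag{7}$$
depends only on $Y$, $h$, the queries and the answers. We maintain vectors $y,y_1,\dots,y_t$ with this Gram matrix, and a subspace $\mathcal N$ orthogonal to them. Initially $\mathcal N=\{0\}$.

When the rule asks for $\Phi'w$, write $w=cy+\sum_lc_ly_l+w^\perp$, with $w^\perp$ orthogonal to $y$ and to all $y_l$. Answer $ch+\sum_lc_lg_l$, and add $w^\perp$ to $\mathcal N$. Thus $\dim\mathcal N^\perp\ge n$ at all times.

When the rule asks for $\Phi v_{t+1}$, obtain $g_{t+1}$ and take a consistent pair. There is a linear isometry $O:\mathbb R^n\to\mathcal N^\perp$ that maps (7) to $y,y_1,\dots,y_t$. Answer $y_{t+1}=OG^{1/2}v_{t+1}$.

At the end, choose such an isometry for the final pair and put $\Phi=OG^{1/2}$. Then $\Phi x=y$, $\Phi v_l=y_l$, $\Phi'y=h$ and $\Phi'y_l=g_l$. Moreover, $\Phi'$ vanishes on $\mathcal N$. ∎

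### B. Answering the Queries

We may assume that the rule makes exactly $d-1$ products with $\Phi$. Put
$$\nu=1-\delta\rho=\frac{1-\rho^2}{1+\rho^2},\qquad q_0=\frac{\mathbf 1}{\sqrt n},\qquad h=\nu q_0,\qquad Y=\nu,$$
and start with $A_0=0$ and $R_0=I$. On receiving $v_t$, define
$$u_t=\frac{R_{t-1}v_t}{\sqrt{v_t'R_{t-1}v_t}},$$
with $u_t=0$ if $R_{t-1}v_t=0$. Choose a unit vector $q_t$ that is orthogonal to $q_0,\dots,q_{t-1}$ and $u_1,\dots,u_t$, and satisfies
$$\|q_t\|_\infty\le n_0^{-1/2},\qquad n_0=n-2(d-1). \tag{8}$$
Such a vector exists. The orthogonality conditions define a subspace of codimension at most $2t$. A vertex of its intersection with $[-1,1]^n$ has at least $n-2t$ entries equal to $\pm1$, and we normalize that vertex.

Now set
$$A_t=A_{t-1}+\frac{u_tq_t'+q_tu_t'}{\sqrt2},\qquad R_t=R_{t-1}-u_tu_t'-\frac12q_tq_t',$$
$$G_t=I-\delta(A_t+\rho R_t),$$
and answer $g_t=G_tv_t$. Note that $G_0=\nu I$, $R_{t-1}q_t=q_t$ and $G_{t-1}q_t=\nu q_t$.

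*Lemma 8 (Matrices that agree with the answers):* We have $0\preceq R_t\preceq I$ and $G_t\succeq\nu R_t$. If $Z$ is symmetric and $\|Z\|\le\delta(1-\rho)$, then
$$G=G_t-R_t^{1/2}ZR_t^{1/2}$$
satisfies $\|G-I\|\le\delta$ and $Gv_l=g_l$ for all $l\le t$.

*Proof:* Assume inductively that $R_{t-1}\succeq0$. By the Cauchy–Schwarz inequality, $R_{t-1}-u_tu_t'\succeq0$. This matrix has $q_t$ as an eigenvector with eigenvalue one, so $R_t\succeq0$. Clearly $R_t\preceq I$.

We have $\langle q_t,v_t\rangle=\langle q_t,R_{t-1}v_t\rangle=0$, and hence $R_tv_t=0$. If $l<t$ and $R_{t-1}v_l=0$, then $v_l$ is orthogonal to $u_t$ and $q_t$, since both lie in the range of $R_{t-1}$. By induction, $R_tv_l=0$ and $G_tv_l=g_l$ for all $l\le t$. Thus $Gv_l=g_l$.

Next,
$$I-R_t\pm A_t=\sum_{l\le t}\Big(u_l\pm\frac{q_l}{\sqrt2}\Big)\Big(u_l\pm\frac{q_l}{\sqrt2}\Big)'\succeq0. \tag{9}$$
Since $\|\rho I+Z/\delta\|\le1$, the matrix $(I-G)/\delta$ lies between $A_t-R_t$ and $A_t+R_t$. By (9), it lies between $-I$ and $I$. Finally, (9) also gives
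$$G_t\succeq(1-\delta)I+\delta(1-\rho)R_t\succeq\nu R_t.\qquad∎$$

The coefficients above are chosen so that linear systems are easy to update. For $z\perp q_t$, direct calculation gives
$$G_tz=G_{t-1}z+\langle u_t,z\rangle\Big(\delta\rho\,u_t-\frac\delta{\sqrt2}q_t\Big),\qquad G_tq_t=\frac{q_t}{1+\rho^2}-\frac\delta{\sqrt2}u_t.$$
Using $\delta=2\rho/(1+\rho^2)$, we obtain
$$G_t\big(z+\sqrt2\rho\,\langle u_t,z\rangle q_t\big)=G_{t-1}z\qquad(z\perp q_t). \tag{10}$$
Consequently,
$$x_t:=G_t^{-1}h=q_0+\sum_{l=1}^t\gamma_lq_l,\qquad\gamma_l=\sqrt2\rho\,\langle u_l,x_{l-1}\rangle.$$
In particular $\langle h,x_t\rangle=\nu$. So $(G_t,x_t)$ is consistent at all times, and Lemma 7 applies.

### C. Proof of Theorem 2

Let $i$ be the index returned by the rule, and put
$$\tilde e=e_i-\sum_{t=0}^{d-1}q_t(i)\,q_t.$$
This vector is orthogonal to every $q_t$. By (8), which also holds for $q_0$,
$$\|\tilde e\|^2\ge1-\frac d{n_0}=\frac{K-3(d-1)}{n_0}. \tag{11}$$
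Define
$$w_t=\nu G_t^{-1}\tilde e,\qquad X_t=[\,x_t\ \ w_t\,],\qquad M_t=X_t'R_tX_t.$$
The determinant of the $2\times2$ matrix $M_t$ measures how much remains unknown about $x(i)$. The next lemma limits the effect of a query, whether the query is aimed at the signal, at the index $i$, or at a mixture of the two.

*Lemma 9 (Effect of one query):* For $0\le t\le d-1$,
$$\det M_t\ge\rho^{2t}\|\tilde e\|^2,\qquad (M_t)_{11}\le1,\qquad\sum_{l=1}^t\gamma_l^2\le\frac{2\rho^2}{1-\rho^2}.$$

*Proof:* We have $X_0=[\,q_0\ \ \tilde e\,]$ and $M_0=\operatorname{diag}(1,\|\tilde e\|^2)$. Put $p_t=X_{t-1}'u_t$. By (10) and induction, the columns of $X_{t-1}$ are orthogonal to $q_t$, and
$$X_t=X_{t-1}+\sqrt2\rho\,q_tp_t'.$$
Since $R_tq_t=q_t/2$, it follows that
$$M_t=M_{t-1}-(1-\rho^2)p_tp_t'. \tag{12}$$
Also $M_{t-1}-p_tp_t'=X_{t-1}'(R_{t-1}-u_tu_t')X_{t-1}\succeq0$, so $p_t'M_{t-1}^{-1}p_t\le1$. Hence
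$$\det M_t=\big(1-(1-\rho^2)p_t'M_{t-1}^{-1}p_t\big)\det M_{t-1}\ge\rho^2\det M_{t-1}.$$
The other two claims follow by summing the $(1,1)$ entries in (12), using $\gamma_t=\sqrt2\rho\,p_t(1)$ and $M_t\succeq0$. ∎

*Proof of part (a):* Write $G_*,R,x_*,w_*,M$ for the values at $t=d-1$. Put $\alpha=R^{1/2}x_*$ and $\beta=R^{1/2}w_*$. Their Gram matrix is $M$, so they are linearly independent. Let $\hat\alpha,\hat\beta$ be their Gram–Schmidt orthonormalization, and let $J=\hat\alpha\hat\beta'+\hat\beta\hat\alpha'$. Then
$$\|J\|=1,\qquad\alpha'J\alpha=0,\qquad\beta'J\alpha=\sqrt{\det M}. \tag{13}$$

The matrix $W=R^{1/2}G_*^{-1}R^{1/2}$ has norm at most $1/\nu$, by Lemma 8. For $|\theta|\le\theta_0:=2\rho\nu/(1+3\rho)$, define
$$Z_\theta=\theta J(I+\theta WJ)^{-1},\qquad G^\theta=G_*-R^{1/2}Z_\theta R^{1/2}.$$
The matrix $Z_\theta$ is symmetric, and
$$\|Z_\theta\|\le\frac{\theta_0}{1-\theta_0/\nu}=\delta(1-\rho).$$
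Thus Lemma 8 applies to $G^\theta$. Multiplying out, with $Z_\theta(I+\theta WJ)=\theta J$, shows that
$$(G^\theta)^{-1}=G_*^{-1}+\theta\,G_*^{-1}R^{1/2}JR^{1/2}G_*^{-1}.$$
Therefore
$$x^\theta:=(G^\theta)^{-1}h=x_*+\theta\,G_*^{-1}R^{1/2}J\alpha.$$
By (13),
$$\langle h,x^\theta\rangle=\nu,\qquad\langle\tilde e,x^\theta\rangle=\frac\theta\nu\sqrt{\det M}. \tag{14}$$
The first identity shows that every pair $(G^\theta,x^\theta)$ is consistent, and that $\langle q_0,x^\theta\rangle=1$.

It remains to choose $\theta$ so that $x^\theta(i)=0$. We have $\|\alpha\|\le1$ and
$$\|G_*^{-1}R^{1/2}\|^2\le\|G_*^{-1}\|\,\|W\|\le\frac1{(1-\delta)\nu}.$$
Hence
$$\|x^\theta-x_*\|\le\frac{2\rho}{1+3\rho}\sqrt{\frac{1+\rho}{1-\rho}}\le\frac{2\rho}{\sqrt{1-\rho^2}}.$$
Together with Lemma 9, this gives $\|x^\theta-q_0\|\le4\rho/\sqrt{1-\rho^2}$. Now decompose
$$x^\theta(i)=\langle\tilde e,x^\theta\rangle+\sum_{t=0}^{d-1}q_t(i)\langle q_t,x^\theta\rangle. \tag{15}$$
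By (8) and the Cauchy–Schwarz inequality, the sum in (15) has magnitude at most
$$\frac1{\sqrt{n_0}}\left(1+4\rho\sqrt{\frac{d-1}{1-\rho^2}}\right).$$
At $\theta=\pm\theta_0$, the first term of (15) has the sign of $\theta$. By (11), (14) and Lemma 9, its magnitude is at least
$$\frac{2\rho^d}{1+3\rho}\sqrt{\frac{K-3(d-1)}{n_0}}.$$
Condition (3) therefore gives $x^{-\theta_0}(i)\le0\le x^{\theta_0}(i)$.

By continuity, $x^\theta(i)=0$ for some $\theta$. This $x^\theta$ is nonzero, and it is $K$-sparse because $n=K+1$. Lemma 7 supplies a matrix for which the rule, given the measurements of $x^\theta$, returns the wrong index $i$. ∎

*Proof of part (b):* By (1),
$$\delta^\star=\frac{2\rho_\star}{1+\rho_\star^2},\qquad\text{where }\rho_\star=(\sqrt K+\sqrt{K+1})^{-1/d}.$$
Since $\rho_\star\le\delta^\star<1/(1+\varepsilon)$, we have $d=O_\varepsilon(\ln K)$. Take $\rho=(1+\varepsilon/2)\rho_\star$. This is bounded away from one in terms of $\varepsilon$, and $2\rho/(1+\rho^2)\le(1+\varepsilon)\delta^\star$.

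As $K\to\infty$, the left side of (3) is $(1-o(1))(1+\varepsilon/2)^d$, uniformly in $d$. The right side is at most $1+b_\varepsilon\rho\sqrt d$, where $b_\varepsilon$ depends only on $\varepsilon$. So (3) holds for large $K$ once $d$ exceeds a constant depending on $\varepsilon$. For each of the finitely many remaining values of $d$, we have $\rho\to0$, and (3) again holds for large $K$. ∎

## IV. Proof of Theorem 3

Let $S_t$ be the selected set after iteration $t$, and let $\sigma_t=\|x_{S_t^c}\|$. Let $b_t$ be the value of $\|r\|$ just after the refinement step of iteration $t$. Put
$$\mu_t=\frac{2b_t}{\sqrt{1-\delta}},\qquad\tau=2\delta\sqrt{\frac{1+\delta}{1-\delta}}.$$

*Lemma 10 (One iteration):* We have $S_t\subseteq T$, and $|x(i)|\le\mu_t$ for all $i\notin S_t$. Moreover,
$$b_{t+1}\le\tau b_t\quad(t\ge1),\qquad b_{t+1}\le\tau\sqrt{1+\delta}\,\sigma_t\quad(t\ge0).$$

*Proof:* Assume inductively that $S\subseteq T$. Throughout the algorithm, $z$ is $K$-sparse and vanishes on $S$, and $r=P_S^\perp\Phi(x_{S^c}-z)$.

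The refinement is a step of iterative hard thresholding [8]. Put $u=z+\Phi'r$, which vanishes on $S$, and $z^+=H_K(u)$. Let $V$ be the union of the supports of $x_{S^c}$, $z$ and $z^+$. Then $|S|+|V|\le3K$, and $z^+$ is a best $K$-term approximation of $u_V$. By Lemma 4,
$$\|z^+-x_{S^c}\|\le2\|u_V-x_{S^c}\|\le2\delta\|z-x_{S^c}\|.$$
By Lemma 4 again, the refinement multiplies $\|r\|$ by at most $\tau$, and afterwards
$$\|z^+-x_{S^c}\|\le b_t/\sqrt{1-\delta}.$$
Hence every certified index belongs to $T$, and every index left outside $S_t$ satisfies $|x(i)|\le\mu_t$.

After the projection and restart steps, $\|r\|$ is at most $b_t$. It is also at most $\|P_{S_t}^\perp y\|\le\sqrt{1+\delta}\,\sigma_t$, and this bound holds at initialization too. The two inequalities follow. ∎

*Proof of Theorem 3:* The algorithm stops exactly when $S=T$, and it then returns $x$. Consider iterations $t\ge1$ after which it has not stopped. Let $k_t$ be the number of indices selected in iteration $t$, and put $Q_t=\sigma_t^2/\mu_t^2$. Lemma 10 gives $\mu_t>0$ and
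$$Q_t\le|T\setminus S_t|, \tag{16}$$
$$Q_t\ge\tau^{-2}(Q_{t-1}-k_t)\qquad(t\ge2), \tag{17}$$
$$Q_t\ge\omega\qquad\text{if }k_t=0. \tag{18}$$
Here (17) uses $\sigma_t^2\ge\sigma_{t-1}^2-k_t\mu_{t-1}^2$. Since $\delta\le1/8$, we have $\tau^{-2}\ge\omega\ge2$.

Define the backlog by $\Delta_0=0$ and $\Delta_t=\max\{0,\Delta_{t-1}+1-k_t\}$. Then $|S_t|\ge t-\Delta_t$. We claim that
$$Q_t\ge\omega^{\Delta_t}\qquad\text{whenever }\Delta_t\ge1. \tag{19}$$
Write $\Delta=\Delta_{t-1}$. There are three cases with $\Delta_t\ge1$.

1. If $\Delta=0$, then $k_t=0$ and $\Delta_t=1$, so (18) applies.
2. If $\Delta\ge1$ and $k_t=0$, then (17) and induction give $Q_t\ge\omega^{\Delta+1}$.
3. If $1\le k_t\le\Delta$, then $\omega^\Delta\ge2\Delta$, so $Q_t\ge\tau^{-2}\omega^\Delta/2\ge\omega^\Delta\ge\omega^{\Delta_t}$.

This proves (19). Combining it with (16) gives $\Delta_t\le\ln K/\ln\omega$, which is the bound on the delay. It also gives $\Delta_t<|T\setminus S_t|$. Therefore $t\le|S_t|+\Delta_t<|T|$ whenever the algorithm has not stopped after iteration $t$. Hence it stops within $K$ iterations. ∎

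## V. Discussions

### A. Relation to Earlier Bounds

The exponent $1/(2d)$ on the positive side follows from known arguments. By Lemma 5, $d$ steps of iterative hard thresholding [8] find a correct index if $\delta_{3K}<\frac12(K+1)^{-1/(2d)}$. What Theorem 1 adds is the asymptotically sharp constant, with an RIP order proportional to $K$.

The closest antecedents of Theorem 2 are Mo's counterexample for OMP [4] and the lower bounds for solving linear systems by matrix-vector products, due to Nemirovsky [9] and, for randomized algorithms, to Dereziński, Epperly and Meyer [10]. The idea of answering queries without fixing the matrix comes from the line of work in [9]. Describing the remaining freedom by a matrix interval follows Krein's theory of symmetric contractions [11].

The linear-system bounds control a norm of the error, and they do not prevent a rule from determining one coordinate of its own choice. Theorem 2 has to make that coordinate exactly zero while keeping $\|y\|$ unchanged. The determinant in Lemma 9 serves both purposes.

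Recovery under a constant isometry bound is known for OMP with extra iterations [12], [13], for hard thresholding pursuit in $O(K)$ iterations [14], and for generalized OMP in $K$ iterations with several indices per iteration [15]. All of these may select wrong indices. Theorem 3 keeps both features of the guarantee in [2], namely at most $K$ iterations and no wrong index. It gives up only the requirement that every iteration make a selection, and Theorem 2 shows that this requirement cannot be kept at the same cost per iteration.

### B. Scope of the Results

For $d\ge2$, the limit is determined asymptotically rather than exactly for each $K$, and the constant $c_\varepsilon$ is large. The measurements are noiseless and the arithmetic is exact.

Theorem 2 concerns rules that are always correct, and its matrices need not have unit-norm columns. Reading a column counts as a product with $\Phi$. The theorem makes no claim about randomized rules that may err, or about the running time of algorithms that are given all entries of $\Phi$.

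## VI. Conclusion

The bound $1/\sqrt{K+1}$ is the exact limit of every deterministic one-step rule, and not only of OMP. With $d$ steps, the limit is asymptotically the solution of $C_d(1/\delta)=\sqrt{K+1}$, when the RIP order is a sufficiently large multiple of $K$. Under $\delta_{3K}\le1/8$, the additional steps amount to a single logarithmic delay, and error-free selection of the whole support still fits within $K$ iterations. It remains open whether Gaussian matrices need about $K^{1+1/d}$ rows for some $d$-step rule to be correct on all $K$-sparse signals.
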